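# Efficiency bounds and a smoothness threshold for conditional distribution function estimation in a functional single-index mean model with known index

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study pointwise estimation of the distribution function $F$ of a real response given a known index of a functional variable, when the single-index assumption concerns only the conditional mean. The local linear estimator has asymptotic variance proportional to $V_0=F(1-F)$. We determine how far this can be reduced in the local minimax sense, for independent data, an index density of power type, and a regular, positive conditional density of the response.

Suppose that $F$ is smooth of order two in the index at the level of interest, while the mean and the other levels are Hölder of order $b_1\le1$. If $b_1\ge 2/5$, the efficient variance is an explicit $V_*\le V_0$, which a corrected estimator attains with unchanged bias. The ratio $V_*/V_0$ can be arbitrarily small. If $b_1<2/5$, the lower bounds hold with $V_0$ itself. In both cases we find the exact asymptotic length that an honest equal-tailed confidence interval can guarantee, and the minimax mean squared error within a factor $5/4$. With $D$ indices, and a conditional law of the curve that is Hölder of order $b_0\le1$ in the indices, the transition occurs at $b_0+b_1=2D/(D+4)$. Equality is treated only for $b_0=0$.

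**Keywords:** conditional distribution function, single functional index, local linear estimation, minimax lower bound, confidence interval, functional data.

**2010 Mathematics Subject Classification:** 62G05, 62G15, 62G20.

## 1 Introduction

Conditional quantiles and prediction intervals are computed from an estimated conditional distribution function, and their accuracy depends on that estimate. Local linear fitting is a standard way to obtain it. For functional regressors, see Barrientos-Marin et al. [2] for regression and Demongeot et al. [6] for the conditional distribution. Chagny and Roche [4] found minimax rates for the latter problem, which are slow in infinite dimension. The functional single-index model of Ferraty et al. [10] avoids these slow rates.

Benaissa and Chouaf [3] combine the two methods. They assume $\mathbb E[Y|X]=\mathbb E[Y|\langle\theta,X\rangle]$ for a given $\theta$ and estimate the distribution function of $Y$ given $\langle\theta,X\rangle$. Their quadratic error, normal limit and confidence interval all rest on the variance $(M_2/M_1^2)F(1-F)$, where $M_1,M_2$ are kernel constants. Their estimator never uses the assumption on the mean. Yet that assumption makes the residual uncorrelated with every function of the curve, while allowing the rest of the conditional law to depend on the whole curve. We ask how much accuracy this information can give.

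Without such information, optimality is well understood: see Fan [9] for the quadratic risk, Donoho [7] and Armstrong and Kolesár [1] for confidence intervals, and Gaïffas [11] for rates under degenerate designs. We borrow the hardest one-dimensional subfamily from [7, 9]. Variance reduction through moment restrictions is also classical, and our formula for $V_*$ is an optimal-instrument calculation in the manner of Chamberlain [5]. Reductions of a local variance were obtained by Qin and Wu [15] from given conditional moments, by Noack et al. [14] from predetermined covariates, and by Young et al. [18] from the error score.

Here the restriction contains an unknown link, and its usefulness depends on the smoothness of that link. Under the assumptions of Section 3, we prove lower bounds for all procedures and show that the efficient variance jumps from $F(1-F)$ to $V_*$ at a threshold. The same threshold appears for conditional treatment effects in Kennedy et al. [13] and Hou and Li [12], where it marks a change of rate. Our use of two perturbations with common random signs comes from [13] and Robins et al. [16]. In our problem the rate is the same on both sides. The mixture must therefore reproduce the least favourable experiment of the unrestricted model with its exact information, using only laws that satisfy the restriction. To our knowledge, this jump and the matching bounds are new.

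Section 2 defines the model and the estimators. Section 3 states the assumptions and results. The proofs are in Section 4.

## 2 The model

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)\in\mathcal H\times\mathbb R$, where $\mathcal H$ is a separable real Hilbert space. Fix a curve $x$, a level $y$ and known indices $\theta_1,\dots,\theta_D$. Put
$$T(u)=(\langle u-x,\theta_j\rangle)_{j\le D},\qquad T=T(X),\qquad T_i=T(X_i).$$
The setting of [3] is $D=1$, and the extension to several indices is proposed in Remark 1 of that paper. The model is
$$\mathbb E[Y|X]=m(T),\qquad m\text{ unknown}. \tag{1}$$
Write $\varepsilon=Y-m(T)$. Let $Q_t$ be the law of $X$ given $T=t$, chosen to be carried by $\{u:T(u)=t\}$, and let $F(z|t)=\int\mathbb P(Y\le z|X=u)\,Q_t(du)$. Under a law $P$, the target is $F_P=F(y|0)$, denoted $F(\theta,y,x)$ in [3].

**The local linear estimator.** Let $\mathcal W=\{i:|T_i|\le h\}$. Sums over $i$ run over $\mathcal W$. Put $H_i=H((y-Y_i)/h_H)$, where $H$ is a distribution function, and $H_i=1\{Y_i\le y\}$ if $h_H=0$. Let $\sum w_iH_i$ be the intercept of the least squares fit of $H_i$ on $(1,T_i)$ with weights $K(|T_i|/h)$. With $\Pi$ the projection onto $[0,1]$, set
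$$\widehat F=\Pi\Big(\sum w_iH_i\Big),\qquad \widehat V=\widehat F(1-\widehat F).$$
For $D=1$ this is the estimator of [3] with $\beta_\theta(X_i,x)=T_i$, truncated to $[0,1]$.

**The corrected estimator.** Fix a dense sequence $(\vartheta_j)$ in $\mathcal H$ and define $e:\mathcal H\to\ell^2$ by
$$e(u)=\Big(\frac{2^{-j}}{1+\|\vartheta_j\|}\big(\cos\langle\vartheta_j,u\rangle,\ \sin\langle\vartheta_j,u\rangle\big)\Big)_{j\ge1},\qquad e_i=e(X_i).$$
Take $k=\log n$, except in the boundary case specified in Section 3, and $\lambda=k^{-1/8}$. Partition $\mathbb R^D$ into cubes of side $\ell=h(k/|\mathcal W|)^{1/D}$. The indices $i\in\mathcal W$ whose $T_i$ lie in one cube form a block $B$, and a bar denotes an average over a block. For $i\in B$, put
$$Z_i=(e_i-\bar e_B)(Y_i-\bar Y_B),\qquad v_i=w_i^2\Big/\sum_j w_j^2.$$
Let $\widehat\Sigma=\sum v_iZ_i\otimes Z_i$, $\widehat s=\sum v_iH_iZ_i$ and $\widehat a=(\widehat\Sigma+\lambda)^{-1}\widehat s$. Define
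$$\widetilde F=\Pi\Big(\sum w_i\big(H_i-\langle\widehat a,Z_i\rangle\big)\Big),\qquad \widetilde V=\big(\widehat V-\langle\widehat a,\widehat s\rangle\big)_+ .$$
If the local linear fit is not unique, both estimators of $F_P$ are set to $1/2$, both variance estimators to $1/4$, and confidence intervals to $[0,1]$.

## 3 Assumptions and main results

The letter $C$ denotes positive constants that do not depend on $n$. We fix $b_0\in[0,1]$, $b_1\in(0,1]$ and a reference law $P_0$ satisfying (1) and (H1)–(H3).

**(H1)** Near $0$, $T$ has a density $f$ with $f(t)\sim f_0|t|^{\tau-D}$ as $t\to0$, where $f_0,\tau>0$.

**(H2)** There is an open interval $I\ni y$, possibly unbounded, such that the following hold.

(i) For $|T(u)|\le1$, the law of $Y$ given $X=u$ has a density $p(\cdot|u)$ on $I$, with mean $m(T(u))$ and uniformly bounded fourth moment. The function $p$ is jointly continuous and bounded. For $z$ in any compact subset of $I$, it is bounded away from zero, uniformly in $u$.

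(ii) $Q_t\to Q_0$ weakly as $t\to0$, and $F(y|\cdot)$ is continuously differentiable near $0$.

**(H3)** For $|t|,|t'|\le1$:

(i) $|m(t)-m(t')|+\sup_z|F(z|t)-F(z|t')|\le\Lambda_0|t-t'|^{b_1}$;

(ii) if $b_0>0$, then $d_{BL}(Q_t,Q_{t'})\le\Lambda_0|t-t'|^{b_0}$;

(iii) $|F(y|t)-F(y|0)-\beta^\top t|\le L_0|t|^2/2$ for some fixed $\beta\in\mathbb R^D$.

Here $d_{BL}(Q,Q')=\sup\{|\int G\,d(Q-Q')|:\|G\|_\infty+\mathrm{Lip}(G)\le1\}$. The last two assumptions concern the estimators.

**(H4)** $K$ is nonnegative, Lipschitz and not identically zero on $[0,1]$, and $0\le h_H\to0$.

**(H5)** With $\phi(h)=\mathbb P(|T|\le h)$ and $N=n\phi(h)$, we have $Nh^4=O(1)$, and $N$ grows at least as a positive power of $n$.

Fix $\Lambda>\Lambda_0$ and $L>L_0$. Let $\mathcal P_n$ be the set of laws $P$ that satisfy (1), satisfy (H3) with constants $\Lambda,L$, give $T$ the same law as $P_0$, and obey $|dP/dP_0-1|\le1/\log n$. In particular $P_0\in\mathcal P_n$.

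**Comments on assumptions.** By (H1), $\phi(h)\sim\phi_0h^\tau$ for some $\phi_0>0$. The law of $T/h$ given $|T|\le h$ converges in total variation to the law $\nu$ on the unit ball with density proportional to $|t|^{\tau-D}$. A positive continuous density corresponds to $\tau=D$.

As in [3], smoothness of order two is required only at the level $y$, and a Hölder condition is required at all levels. The condition on $m$ follows from the one on $F$ when $I$ is bounded, up to the constant. No smoothness of $Q_t$ is assumed in [3], so $b_0=0$ is the case closest to that paper. Assumption (H2) is additional. Its positivity condition leaves room to perturb $P_0$.

Put $F_0=F_{P_0}$ and, under $P_0$,
$$\sigma^2(u)=\mathbb E[\varepsilon^2|X=u],\qquad c(u)=\mathbb E[\varepsilon1\{Y\le y\}|X=u],\qquad c_*=\frac{\int c\,\sigma^{-2}dQ_0}{\int\sigma^{-2}dQ_0}.$$
The two variances are
$$V_0=F_0(1-F_0),\qquad V_*=V_0-\int\frac{(c-c_*)^2}{\sigma^2}\,dQ_0 . \tag{2}$$
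We shall see that $V_*>0$. Clearly $V_*=V_0$ exactly when $c$ is $Q_0$-almost surely constant.

Let $b=b_0+b_1$ and $b^*=2D/(D+4)$. We distinguish two cases.

- **Smooth case:** $b>b^*$, or $b_0=0$ and $b_1=b^*$. We write $(V,F^\circ,V^\circ)=(V_*,\widetilde F,\widetilde V)$.
- **Rough case:** $b<b^*$. We write $(V,F^\circ,V^\circ)=(V_0,\widehat F,\widehat V)$.

When $b_0=0$ and $b_1=b^*$, the block parameter is chosen by $1/k=1/\log n+\sup_{|t|\le h}d_{BL}(Q_t,Q_0)$, computed under $P_0$. Finally, put
$$M_0=\int|t|^2K(|t|)\,d\nu,\qquad M_j=\int K^j(|t|)\,d\nu\quad(j=1,2),$$
$$h_n(\kappa)=\left(\frac{(\tau+2)(\tau+4)\,\kappa^2V}{2L^2\phi_0\,n}\right)^{1/(\tau+4)},\qquad\kappa>0.$$
The bandwidth $h_n(\kappa)$ satisfies (H5).

### 3.1 Mean square convergence

**Theorem 1.** *Assume (H1)–(H3), in the smooth or the rough case. Let $h=h_n(2/\sqrt\tau)$ and $\mathcal R_n=\tau L^2h^4/(4\tau+16)$. Every sequence of estimators $\check F_n$ satisfies*
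$$\liminf_n\ \mathcal R_n^{-1}\sup_{P\in\mathcal P_n}\mathbb E_P(\check F_n-F_P)^2\ge\frac45 .$$
*With this bandwidth, $K(s)=1-s^2$ and $h_H=0$,*
$$\limsup_n\ \mathcal R_n^{-1}\sup_{P\in\mathcal P_n}\mathbb E_P(F^\circ-F_P)^2\le1 .$$

The proof uses four lemmas. The first three assume (H1)–(H5), and their bounds are uniform over $\mathcal P_n$ and over the event $\mathcal E_n$ of Lemma 1. The subscript $\mathcal T$ denotes conditioning on $\mathcal T=\sigma(T_1,\dots,T_n)$.

**Lemma 1.** *There are events $\mathcal E_n\in\mathcal T$ with $\mathbb P(\mathcal E_n^c)=o(1/N)$ on which $|\mathcal W|\sim N$, $\sum w_i=1$, $\sum w_iT_i=0$ and, for $i,j\in\mathcal W$,*
$$|w_i|\le\frac CN,\quad |w_i-w_j|\le\frac{C|T_i-T_j|}{hN},\quad N\sum w_i^2\to\frac{M_2}{M_1^2},\quad \frac1{h^2}\sum|w_i||T_i|^2\to\frac{M_0}{M_1}.$$

Under $P\in\mathcal P_n$, let $\varepsilon_i$ be the residuals, $\alpha_i=\mathbb E_{\mathcal T}e_i$, and $Z_i^0=(e_i-\bar\alpha_B)\varepsilon_i$ for $i\in B$. By (1), the $Z_i^0$ are independent and centred given $\mathcal T$. Define
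$$\mathcal V_n(a)=\sum v_i\,\mathrm{Var}_{\mathcal T}\big(H_i-\langle a,Z_i^0\rangle\big),$$
and let $a_n$ minimize $\mathcal V_n(a)+\lambda\|a\|^2$.

**Lemma 2.** *In the smooth case, $\|a_n\|\le\lambda^{-1/2}$ and*
$$\mathbb E_{\mathcal T}\Big(\sum w_i\langle\widehat a,Z_i\rangle-\sum w_i\langle a_n,Z_i^0\rangle\Big)^2=o(1/N),$$
$$\mathbb E_{\mathcal T}\big|\langle\widehat a,\widehat s\rangle-\mathcal V_n(0)+\mathcal V_n(a_n)+\lambda\|a_n\|^2\big|\to0.$$

**Lemma 3.** *We have $\mathcal V_n(0)\to V_0$. In the smooth case, $\mathcal V_n(a_n)\to V_*$ and $\lambda\|a_n\|^2\to0$.*

**Lemma 4.** *Assume (H1)–(H3), in the smooth or the rough case. Let $\kappa,\eta>0$ and $h=h_n(\kappa)$. There are a number $J\in(0,(1+\eta)\kappa^2]$ and, for large $n$ and each $\omega\in[-1,1]$, a finite family $(P_{\omega,\xi})_\xi\subset\mathcal P_n$ with the following properties.*

*(i) $F_{P_{\omega,\xi}}=F_0+\omega Lh^2/2$ for every $\xi$.*

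*(ii) Let $\mathbb M_\omega$ be the average of $P_{\omega,\xi}^{\otimes n}$ over $\xi$, and let $\widehat\omega_n$ be statistics with values in $[-1,1]$. Every subsequence has a further subsequence along which, for all $\omega$, the law of $\widehat\omega_n$ under $\mathbb M_\omega$ converges to the law of one fixed randomized statistic of an observation from $\mathcal N(\omega,1/J)$.*

**Comments.** The correction compares observations whose indices are about $n^{-1/D}$ apart when $\tau=D$. Its bias is then roughly $n^{-b/D}$, which equals the estimation error $n^{-2/(D+4)}$ at $b=b^*$. Lemma 4 shows that this obstacle applies to every method. Below $b^*$, a sample from the hardest law outside the model can be imitated by a mixture of samples from laws inside it.

### 3.2 Asymptotic normality and confidence intervals

Let $\mathbb B_n=\sum w_i\mathbb E_{\mathcal T}H_i-F_P$ be the conditional bias of the uncorrected fit.

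**Theorem 2.** *Under (H1)–(H5), along any sequence of laws $P\in\mathcal P_n$,*
$$\sqrt{n\phi(h)}\,(\widehat F-F_P-\mathbb B_n)\xrightarrow{d}\mathcal N\Big(0,\frac{M_2}{M_1^2}V_0\Big),\qquad\widehat V\xrightarrow{P}V_0 .$$
*In the smooth case, with the same $\mathbb B_n$,*
$$\sqrt{n\phi(h)}\,(\widetilde F-F_P-\mathbb B_n)\xrightarrow{d}\mathcal N\Big(0,\frac{M_2}{M_1^2}V_*\Big),\qquad\widetilde V\xrightarrow{P}V_* .$$

The first limit is the counterpart of Theorem 2 of [3] and is included for comparison.

Fix $0<\gamma<1$, and let $\kappa_\gamma$ be the standard normal quantile of order $1-\gamma/2$. Call intervals $[U_n^-,U_n^+]$ *honest and equal-tailed* if both $\sup_{\mathcal P_n}P(F_P<U_n^-)$ and $\sup_{\mathcal P_n}P(F_P>U_n^+)$ are at most $\gamma/2+o(1)$.

**Theorem 3.** *Assume (H1)–(H3), in the smooth or the rough case, and put*
$$\mathcal L_n=Lh_n(\kappa_\gamma)^2=L\left(\frac{(\tau+2)(\tau+4)\,\kappa_\gamma^2V}{2L^2\phi_0\,n}\right)^{2/(\tau+4)}.$$

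*(i) For all honest equal-tailed intervals and every $0<\rho<1$,*
$$\liminf_n\sup_{P\in\mathcal P_n}P\big(U_n^+-U_n^-\ge\rho\mathcal L_n\big)>0 .$$

*(ii) With $h=h_n(\kappa_\gamma)$, $K(s)=1-s^2$ and $h_H=0$, the interval*
$$F^\circ\pm\Big\{\frac L2\sum|w_i||T_i|^2+\kappa_\gamma\Big(V^\circ\sum w_i^2\Big)^{1/2}\Big\}$$
*is honest and equal-tailed. Its length divided by $\mathcal L_n$ tends to $1$ in probability, uniformly over $\mathcal P_n$.*

Crossing the threshold therefore multiplies the optimal guaranteed length by exactly $(V_*/V_0)^{2/(\tau+4)}$. This factor has no positive lower bound.

**Proposition 1.** *Let $D=1$, let $X$ be Brownian motion in $L^2[0,1]$, and let $\theta_1\ne0$. Let $W=\langle X,\theta'\rangle$ be standard normal and independent of $T$. Take $y=0$ and*
$$Y=T+S(W)\varepsilon_0,$$
*where $S$ is continuous and bounded between positive constants, and $\varepsilon_0$ is independent of $X$ with law $\frac12\mathcal N(-\rho,1-\rho^2)+\frac12\mathcal N(\rho,1-\rho^2)$, $0\le\rho<1$. Then (1) and (H1)–(H3) hold with $\tau=1$ for all $b_0,b_1$, and*
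$$\frac{V_*}{V_0}=1-(\mathbb E|\varepsilon_0|)^2\Big(1-\frac{(\mathbb E\,S(W)^{-1})^2}{\mathbb E\,S(W)^{-2}}\Big).$$
*The infimum of this ratio is $1-2/\pi$ for normal errors and $0$ over the whole family.*

**Discussion of the results.** Take $D=1$ and $b_0=0$. The exponent $b_1$ appears in the hypotheses of [3] but not in its limit theorems. It nevertheless decides whether their variance can be improved. For $b_1<2/5$, the ordinary local linear estimator, suitably tuned, gives the shortest guaranteed interval. For $b_1\ge2/5$, its variance can be reduced whenever $c$ is not constant given the index, for instance when the spread of $Y$ depends on another feature of the curve.

**Remark 1.** The threshold does not depend on the small ball exponent $\tau$. For $b_0=0$ and $D=1,2,3,4$ it equals $2/5$, $2/3$, $6/7$ and $1$. For $D\ge5$, even $b_1=1$ falls in the rough case. If $b_0=b_1=1$, every $D$ falls in the smooth case.

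**Remark 2.** Near $(z,t)=(y,0)$, the laws of Lemma 4 have conditional distribution functions as smooth as that of $P_0$; see (9). The lower bounds thus survive if the existence of further derivatives at this point is required, as in [3], provided $P_0$ has them.

**Remark 3.** The case $b=b^*$ with $b_0>0$ is not covered. The optimal bandwidths depend on $P_0$ through $\tau$ and $V/\phi_0$. Apart from the bandwidth, and the choice of $k$ when $b=b^*$, the estimators use no knowledge of $P_0$.

## 4 Appendix

By (H2), $c$ and $\sigma^2$ are bounded and continuous on $\{|T(u)|\le1\}$, and $\sigma^2$ is bounded away from zero there. For $A\in L^2(Q_0)$ with $\int A\,dQ_0=0$, under $P_0$ given $T=0$,
$$\mathrm{Var}\big(1\{Y\le y\}-A(X)\varepsilon\big)=V_0+\int(A^2\sigma^2-2Ac)\,dQ_0=V_*+\int(A-A^*)^2\sigma^2dQ_0, \tag{3}$$
where $A^*=(c-c_*)/\sigma^2$ has mean zero. Since $1\{z\le y\}$ is not an affine function on $I$, taking $A=A^*$ gives $V_*>0$.

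For $K(s)=1-s^2$, the identity $\int|t|^jd\nu=\tau/(\tau+j)$ gives
$$\frac{M_0}{M_1}=\frac\tau{\tau+4},\qquad\frac{M_2}{M_1}=\frac4{\tau+4},\qquad M_2=\frac8{(\tau+2)(\tau+4)}.$$
Hence, for $h=h_n(\kappa)$,
$$\Big(\frac{Lh^2}2\Big)^2NM_2\to\kappa^2V,\qquad\Big(\frac{M_2V}{M_1^2N}\Big)^{1/2}\sim\frac{Lh^2}2\cdot\frac4{\kappa(\tau+4)}. \tag{4}$$
If also $h_H=0$, then (H3)(iii) and Lemma 1 give, on $\mathcal E_n$,
$$|\mathbb B_n|\le\frac L2\sum|w_i||T_i|^2\sim\frac{Lh^2}2\cdot\frac\tau{\tau+4}. \tag{5}$$

**Proof of Theorem 1.** Put $a=a_n$ for $\widetilde F$ and $a=0$ for $\widehat F$. By Lemma 2, on $\mathcal E_n$ the error before projection is
$$\mathbb B_n+\sum w_i\big(H_i-\mathbb E_{\mathcal T}H_i-\langle a,Z_i^0\rangle\big) \tag{6}$$
plus a remainder with conditional second moment $o(1/N)$. The sum is conditionally centred, with variance $\mathcal V_n(a)\sum w_i^2$. Projection does not increase the error, and $\mathcal E_n^c$ contributes $o(1/N)$. By Lemmas 1 and 3, (4) and (5), with $\kappa^2=4/\tau$, the risk is at most
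$$(1+o(1))\Big(\frac{Lh^2}2\Big)^2\frac{\tau^2+4\tau}{(\tau+4)^2}=(1+o(1))\mathcal R_n.$$

For the lower bound, apply Lemma 4 to $2(\check F_n-F_0)/(Lh^2)$, truncated to $[-1,1]$, along a subsequence realizing the lower limit. Donoho, Liu and MacGibbon [8] show that the minimax quadratic risk for a bounded normal mean is at least $4/5$ of the minimax linear risk. For $\mathcal N(\omega,1/J)$ with $|\omega|\le1$, the latter is $1/(1+J)$. Randomization does not help, by Jensen's inequality. The maximal risk is therefore at least
$$\Big(\frac45+o(1)\Big)\frac{(Lh^2/2)^2}{1+4(1+\eta)/\tau}.$$
Let $\eta\to0$. ∎

**Proof of Theorem 2.** Given $\mathcal T$, the summands in (6) are independent. The sum of their fourth moments is at most $C\lambda^{-2}N^{-3}=o(N^{-2})$. Lyapunov's theorem and Lemmas 1 and 3 give the normal limits before projection. Since $\mathbb B_n\to0$ on $\mathcal E_n$ and $F_P\to F_0\in(0,1)$, the projection is inactive with probability tending to one. It follows that $\widehat V\to V_0$. Lemmas 2 and 3 give $\langle\widehat a,\widehat s\rangle\to V_0-V_*$ in probability, so $\widetilde V\to V_*$. ∎

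**Proof of Theorem 3.** For (ii), the bounds on the two tails follow from (5) and Theorem 2, which holds along every sequence of laws. By (4) and (5), the half-length is asymptotic to $Lh^2/2$.

For (i), suppose that the supremum tends to zero along a subsequence. Take $\kappa=\rho^{(\tau+4)/4}\kappa_\gamma$, so that $Lh_n(\kappa)^2=\rho\mathcal L_n$. Choose $\eta$ in Lemma 4 so that $J<\kappa_\gamma^2$. Put $F_\pm=F_0\pm\rho\mathcal L_n/2$. Let $\widehat\omega_n=1$ if $U_n^->F_-$, and $\widehat\omega_n=-1$ otherwise.

Under $\mathbb M_{-1}$, this test errs with probability at most $\gamma/2+o(1)$. Under $\mathbb M_1$, an error forces $U_n^+<F_+$ or $U_n^+-U_n^-\ge\rho\mathcal L_n$, so the same bound holds. Lemma 4 yields a test between $\mathcal N(-1,1/J)$ and $\mathcal N(1,1/J)$ whose error probabilities sum to at most $\gamma$. By the Neyman–Pearson lemma the sum is at least $2\,\mathbb P(\mathcal N(0,1)>\sqrt J)>\gamma$, a contradiction. ∎

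**Proof of Lemma 1.** For a bounded function $G$, the mean of $N^{-1}\sum G(T_i/h)$ tends to $\int G\,d\nu$. By Bernstein's inequality, its deviation from the mean exceeds $N^{-1/4}$ with probability at most $2\exp(-\sqrt N/C)$. Let $\mathcal E_n$ exclude such deviations for the functions $1$, $K$, $K^2$, $t_jK$ and $t_jt_lK$, where $K=K(|t|)$ and $j,l\le D$.

Since $\nu$ is spherically symmetric, the normalized Gram matrix tends on $\mathcal E_n$ to $\mathrm{diag}(M_1,M_0/D,\dots,M_0/D)$. Thus
$$w_i=N^{-1}K(|T_i|/h)\,\big(c_n+c_n'^{\top}T_i/h\big),\qquad c_n\to1/M_1,\quad c_n'\to0.$$
The bounds and limits follow. The two identities hold because the fit reproduces affine functions. ∎

**Proof of Lemma 2.** We work on $\mathcal E_n$. There are at most $CN/k$ blocks. Also $k\to\infty$ and $k\le\log n$, while $\ell$ and $\ell/h$ are bounded by negative powers of $n$.

We have $\|e\|\le1$ and $\|\int e\,d(Q-Q')\|\le d_{BL}(Q,Q')$. Hence, for $i\in B$,
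$$\|\alpha_i-\bar\alpha_B\|\le C\rho_n,\qquad|d_i|\le C\ell^{b_1},$$
where $d_i=m(T_i)-\bar m_B$, with $\rho_n=\ell^{b_0}$ if $b>b^*$ and $\rho_n=1/k$ if $b=b^*$. From $h\le CN^{-1/4}$ we get $N\ell^{2b}\le Ck^{2b/D}N^{1-b/b^*}$. Since $2b^*/D<1$, in both situations
$$N\rho_n^2\ell^{2b_1}\le C/k. \tag{7}$$

Put $\zeta_i=e_i-\alpha_i$. Then
$$Z_i-Z_i^0=-\bar\zeta_B\varepsilon_i-(e_i-\bar e_B)\bar\varepsilon_B+(e_i-\bar e_B)d_i,$$
and therefore
$$\sum_{i\in B}w_i(Z_i-Z_i^0)=-\bar\zeta_B\sum_{i\in B}w_i\varepsilon_i-\bar\varepsilon_B\sum_{i\in B}(w_i-\bar w_B)e_i+\sum_{i\in B}w_id_i(e_i-\bar e_B).$$
We use the bounded fourth moments and the following elementary inequality for independent centred Hilbert-valued variables:
$$\mathbb E\Big\|\sum U_i\Big\|^4\le\sum\mathbb E\|U_i\|^4+3\Big(\sum\mathbb E\|U_i\|^2\Big)^2.$$
Given $\mathcal T$, the three terms behave as follows.

- The first is centred by (1). By Cauchy–Schwarz, its second moment is at most $C/N^2$.
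- The second is centred by (1). By Lemma 1, its second moment is at most $C|B|(\ell/h)^2/N^2$.
- The third has a mean of norm at most $C|B|\rho_n\ell^{b_1}/N$. It is linear in the independent $e_i$, so its variance is at most $C|B|\ell^{2b_1}/N^2$.

In the same way, $\mathbb E_{\mathcal T}\|Z_i-Z_i^0\|^2\le C(|B|^{-1}+\ell^{2b_1})$. The blocks are conditionally independent. Summing over them and using (7),
$$\mathbb E_{\mathcal T}\Big\|\sum w_i(Z_i-Z_i^0)\Big\|^2\le\frac C{Nk},\qquad\sum v_i\mathbb E_{\mathcal T}\|Z_i-Z_i^0\|^2\le\frac Ck. \tag{8}$$

Let $\Sigma_n=\sum v_i\mathbb E_{\mathcal T}(Z_i^0\otimes Z_i^0)$ and $s_n=\sum v_i\mathbb E_{\mathcal T}(H_iZ_i^0)$. Then
$$\mathcal V_n(a)=\mathcal V_n(0)-2\langle a,s_n\rangle+\langle a,\Sigma_na\rangle,\qquad a_n=(\Sigma_n+\lambda)^{-1}s_n.$$
The vector $\widehat a$ minimizes $\sum v_i(H_i-\langle a,Z_i\rangle)^2+\lambda\|a\|^2$. Comparing each criterion with its value at $0$ gives $\|\widehat a\|,\|a_n\|\le\lambda^{-1/2}$.

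By (8) and Cauchy–Schwarz, replacing $Z_i$ by $Z_i^0$ changes $\widehat\Sigma$ and $\widehat s$ by $O(k^{-1/2})$ in conditional mean norm, with the Hilbert–Schmidt norm for operators. The resulting sums have conditional variances $O(\sum v_i^2)=O(1/N)$. Thus
$$\mathbb E_{\mathcal T}\big(\|\widehat\Sigma-\Sigma_n\|+\|\widehat s-s_n\|\big)\le Ck^{-1/2}.$$
Now $\widehat a-a_n=(\widehat\Sigma+\lambda)^{-1}\{\widehat s-s_n-(\widehat\Sigma-\Sigma_n)a_n\}$, so
$$\mathbb E_{\mathcal T}\|\widehat a-a_n\|^4\le8\lambda^{-3/2}\,\mathbb E_{\mathcal T}\|\widehat a-a_n\|\le C\lambda^{-3}k^{-1/2}=Ck^{-1/8}.$$

The difference in the first assertion equals
$$\Big\langle\widehat a,\sum w_i(Z_i-Z_i^0)\Big\rangle+\Big\langle\widehat a-a_n,\sum w_iZ_i^0\Big\rangle.$$
Since $\mathbb E_{\mathcal T}\|\sum w_iZ_i^0\|^4\le CN^{-2}$, its conditional second moment is at most $C(k^{-7/8}+k^{-1/16})/N$. The same bounds give $\mathbb E_{\mathcal T}|\langle\widehat a,\widehat s\rangle-\langle a_n,s_n\rangle|\to0$. Finally, $\langle a_n,s_n\rangle=\mathcal V_n(0)-\mathcal V_n(a_n)-\lambda\|a_n\|^2$. ∎

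**Proof of Lemma 3.** Under $P\in\mathcal P_n$, the conditional laws given $X$ or given $T$ have densities $1+O(1/\log n)$ relative to those under $P_0$. As $p$ is bounded, $H_i-1\{Y_i\le y\}\to0$ in conditional mean square given $X_i$, uniformly. It follows that $\mathcal V_n(0)\to V_0$. It also follows that
$$\sigma_P^2(u)=\mathbb E_P[\varepsilon_i^2|X_i=u]\to\sigma^2(u),\qquad c_P(u)=\mathbb E_P[\varepsilon_iH_i|X_i=u]\to c(u)$$
uniformly. By (H2)(ii), $\mathbb E_{\mathcal T}G(X_i)\to\int G\,dQ_0$ uniformly in $i\in\mathcal W$ for each bounded continuous $G$.

With $A_i(u)=\langle a,e(u)-\bar\alpha_B\rangle$,
$$\mathcal V_n(a)=\mathcal V_n(0)+\sum v_i\,\mathbb E_{\mathcal T}\big[(A_i^2\sigma_P^2-2A_ic_P)(X_i)\big].$$
For fixed $a$, this tends to (3) with $A=\langle a,e-\int e\,dQ_0\rangle$. The coordinates of $e$ span a dense subspace of $L^2(Q_0)$, because a finite signed measure on $\mathcal H$ with vanishing characteristic functional is zero. So these functions $A$ approximate $A^*$. Since $\lambda\to0$,
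$$\limsup\big\{\mathcal V_n(a_n)+\lambda\|a_n\|^2\big\}\le V_*.$$

For the reverse inequality take $a=a_n$. Completing the square gives
$$A_i^2\sigma_P^2-2A_ic_P\ge-(c_P-c_*)^2/\sigma_P^2-2c_*A_i.$$
By Lemma 1, $|v_i-\bar v_B|\le C\ell/(hN)$. Hence
$$\Big|\sum v_i\mathbb E_{\mathcal T}A_i(X_i)\Big|=\Big|\sum_B\sum_{i\in B}(v_i-\bar v_B)\langle a_n,\alpha_i\rangle\Big|\le C\lambda^{-1/2}\ell/h\to0.$$
By (2), $\liminf\mathcal V_n(a_n)\ge V_*$. ∎

**Proof of Lemma 4.** In this proof $m$, $p$, $F$ and $Q_t$ refer to $P_0$.

*Step 1: the direction of the perturbation.* The functions $1$, $z$ and $1\{z\le y\}$ are linearly independent on $I$. Choose $q_0,q_1,q_2\in C_c^\infty(I)$ whose integrals against these three functions are $(1,0,0)$, $(0,1,0)$ and $(0,0,1)$ respectively. We take $q_1$ supported in $(y,\infty)$.

For a function $R(u,z)$, put
$$\|R\|^2=\iint\frac{R^2}p\,dz\,dQ_0,\qquad\bar R(z)=\int R(u,z)\,Q_0(du),$$
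$$\mu_R(u)=\int(z-m(0))\big(R(u,z)-\bar R(z)\big)dz.$$
Let $R^\sharp=R$ in the rough case and $R^\sharp=R-\mu_Rq_1$ in the smooth case. By Cauchy–Schwarz, $R^\sharp$, $\int\bar R$ and $\int_{z\le y}\bar R$ depend continuously on $R$ in this norm. Consider
$$R^*=\frac pV\big\{1\{z\le y\}-F_0-A(u)(z-m(0))\big\},$$
with $A=0$ in the rough case and $A=A^*$ in the smooth case. By (2) and (3), $\|R^*\|^2=1/V$, $\int\bar R^*=0$ and $\int_{z\le y}\bar R^*=1$. In the smooth case, $\int(z-m(0))R^*dz=c_*/V$ for $Q_0$-almost every $u$. Thus $(R^*)^\sharp=R^*$ in both cases.

Finite sums of products $G(u)q(z)$, with $G$ bounded Lipschitz and $q\in C_c^\infty(I)$, are dense. Indeed, after truncation to a compact range of $z$, the norm is equivalent to that of $L^2(Q_0\otimes dz)$. Approximate $R^*$ and add small multiples of $q_0$ and $q_2$. We obtain such a finite sum $R$, fixed from now on, with
$$\int\bar R=0,\qquad\int_{z\le y}\bar R=1,\qquad0<\|R^\sharp\|^2\le(1+\eta)/V.$$

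Put $R_1(u,z)=R(u,z)-\int R(u',z)\,Q_{T(u)}(du')$ and $\bar\mu=\int z\bar R\,dz$. Define
$$\mu_0(u)=\int R_1\,dz,\quad\mu_1(u)=\int(z-m(0))R_1\,dz,\quad\mu_2(u)=\int\big(z-m(T(u))\big)R_1\,dz.$$
These three functions are bounded and have mean zero under every $Q_t$, $|t|\le1$.

*Step 2: the laws.* Let $g(t)=\frac L2(h^2-|t|^2)_+$ and $\varrho(t)=F(y|t)-F_0-\beta^\top t$. Choose a smooth compactly supported $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,C_0]$, where $C_0^2=L/(L-L_0)$. Put $g_0(t)=-\varrho(t)\chi(|t|/h)$. Both $g$ and $g_0$ are $O(h^2)$. Their Lipschitz constants tend to zero, for $g_0$ because $\nabla\varrho$ is continuous and vanishes at $0$.

In the smooth case set $\psi=\Delta_0=\Delta_1=0$, so that there is no parameter $\xi$.

In the rough case choose $\eta'>0$ with $b(1+4/D+\eta')<2$, and put
$$r=h^{1+4/D+\eta'},\qquad\delta=hr^{-|b_1-b_0|/2}\ge h.$$
Call *cells* the cubes of a grid of side $r$ that are contained in $\{h/\log n\le|t|\le h\}$. On a cell $\mathcal C$ let
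$$\psi(t)=\min\{1,(\log n)\,\mathrm{dist}(t,\partial\mathcal C)/r\},$$
and let $\psi=0$ outside the cells. Give each cell a sign, and write $\xi(t)$ for the sign of the cell containing $t$. Define $\Delta_j=\xi\psi\delta_j$, where
$$(\delta_0,\delta_1)=\begin{cases}(\delta,\ \omega g/\delta)&\text{if }b_0\le b_1,\\(\omega g/\delta,\ \delta)&\text{if }b_0>b_1.\end{cases}$$
Then $|\delta_j|\le C(hr^{-b/2})r^{b_j}$, and $hr^{-b/2}$ is a positive power of $h$. As $\psi$ vanishes on the boundaries of the cells,
$$|\Delta_j(t)-\Delta_j(t')|\le C(hr^{-b/2})r^{b_j}\min\{1,|t-t'|(\log n)/r\}\le o(1)\,|t-t'|^{b_j}.$$

In both cases $\Delta_0\Delta_1=\omega g\psi^2$. Evaluating all functions of $t$ at $T(u)$, put
$$\Omega=1+\omega g\mu_0+\Delta_0\mu_1,\qquad\Gamma=(\omega g\bar\mu+\Delta_1)\Omega-\omega g(\bar\mu+\mu_2),$$
$$\pi_{\omega,\xi}(u,z)=p+g_0q_2+\omega g(\bar R+R_1)+\Delta_0\mu_1(q_0+mq_1)+\Gamma q_1 .$$
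On $\{|T|\le1\}$, let $P_{\omega,\xi}$ have this density with respect to $P_0(X\in du)\,dz$. Elsewhere let it agree with $P_0$.

*Step 3: membership in $\mathcal P_n$.* The difference $\pi_{\omega,\xi}-p$ has its $z$-support in a fixed compact subset of $I$ and is bounded by a negative power of $n$. By (H2), $|\pi_{\omega,\xi}/p-1|\le1/\log n$ for large $n$. Integration in $z$ gives
$$\int\pi_{\omega,\xi}\,dz=\Omega,\qquad\int(z-m)\pi_{\omega,\xi}\,dz=\omega g(\bar\mu+\mu_2)+\Gamma=(\omega g\bar\mu+\Delta_1)\Omega.$$
Since $\int\Omega\,dQ_t=1$, this defines a probability law with the same law of $T$ as $P_0$. Its conditional mean given $X$ is $m+\omega g\bar\mu+\Delta_1$, a function of $T$. So (1) holds exactly.

We have $\int\Gamma\,dQ_t=\Delta_1(t)$. The new conditional distribution function is therefore
$$F(z|t)+\int_{-\infty}^z\big\{g_0(t)q_2+\omega g(t)\bar R+\Delta_1(t)q_1\big\}. \tag{9}$$
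By Step 2, the constant in (H3)(i) increases by $o(1)$.

For (H3)(ii), let $\|G\|_\infty+\mathrm{Lip}(G)\le1$. The conditional mean of $G(X)$ given $T=t$ changes by
$$\omega g(t)\int G\mu_0\,dQ_t+\Delta_0(t)\int G\mu_1\,dQ_t.$$
Each integral is the covariance under $Q_t$ of $G$ with a fixed bounded Lipschitz function. It is thus bounded and $b_0$-Hölder in $t$, uniformly in $G$. The constant in (H3)(ii) also increases by $o(1)$.

At $z=y$, (9) equals $F(y|t)+g_0(t)+\omega g(t)$, which proves (i). Its Taylor remainder at $0$ is
$$\varrho(t)\big(1-\chi(|t|/h)\big)-\omega\frac L2\min(|t|^2,h^2).$$
For $|t|\le C_0h$ the first term vanishes. For $|t|>C_0h$ the absolute value is at most $L_0|t|^2/2+Lh^2/2\le L|t|^2/2$. So (H3)(iii) holds with constant $L$, and $P_{\omega,\xi}\in\mathcal P_n$.

*Step 4: reduction to independent observations.* Expanding $\Gamma$ gives
$$\Gamma=\Delta_1+\omega g(\psi^2\mu_1-\mu_2)+\omega^2g^2\bar\mu\mu_0+\omega g(\bar\mu\Delta_0\mu_1+\Delta_1\mu_0).$$
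The average $\bar P_\omega$ of $P_{\omega,\xi}$ over $\xi$ therefore has density
$$\bar\pi_\omega=p+g_0q_2+\omega g\big\{\bar R+R_1+(\psi^2\mu_1-\mu_2)q_1\big\}+\omega^2g^2\bar\mu\mu_0q_1. \tag{10}$$
We claim that a Markov kernel not depending on $\omega$ maps $\bar P_\omega^{\otimes n}$ to within $o(1)$ of $\mathbb M_\omega$ in total variation. In the smooth case the two laws coincide.

In the rough case, under $\mathbb M_\omega$ the signs are independent of $\mathcal T$, so the cells are independent given $\mathcal T$. An observation that is alone in its cell, or lies in no cell, has its conditional law from $\bar P_\omega$. For a cell with $j\ge2$ observations, the conditional likelihood ratio with respect to $P_0$ has the form
$$G_\omega=\frac12\sum_{\xi=\pm1}\prod_{i=1}^j(1+\xi x_i+\xi x_i'+x_i'').$$
Here $\xi x_i$ and $\xi x_i'$ are the two terms $\Delta_0\mu_1(q_0+mq_1)/p$ and $\Delta_1q_1/p$, with $x_i$ the one of amplitude $\delta$. Neither $x_i$ nor $x_i'$ depends on $\xi$, and $x_i$ does not depend on $\omega$. Moreover,
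$$|x_i|\le C\delta,\qquad|x_i'|\le Ch^2/\delta\le C\delta,\qquad|x_i''|\le Ch^2.$$

Expand the product into $4^j$ monomials. Those involving only the $x_i$ do not depend on $\omega$. Those consisting of a single $\xi x_i'$ average to zero. Every other monomial contains some $x_i''$, or some $x_i'$ together with a second factor of size $O(\delta)$, and so is at most $Ch^2$ in absolute value. Hence $|G_\omega-G_0|\le C4^jh^2$. Since $G_0\ge2^{-j}$, the squared Hellinger distance between the two conditional laws is at most $C32^jh^4$.

Let the kernel keep all the $T_i$ and redraw from $G_0$ the observations in each cell containing at least two. With $p_{\mathcal C}=\mathbb P(T\in\mathcal C)$, (H1) and $N\asymp h^{-4}$ give
$$\max_{\mathcal C}np_{\mathcal C}\le CN(r/h)^D(\log n)^D\le Ch^{\eta'D}(\log n)^D\to0.$$
Squared Hellinger distance is subadditive over products. After averaging over $\mathcal T$, the squared distance between the output law and $\mathbb M_\omega$ is at most
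$$Ch^4\sum_{\mathcal C}\sum_{j\ge2}\frac{(32np_{\mathcal C})^j}{j!}\le Ch^4N\max_{\mathcal C}np_{\mathcal C}\to0.$$
This proves the claim. It now suffices to prove (ii) for randomized statistics under $\bar P_\omega^{\otimes n}$.

*Step 5: the Gaussian limit.* By (10), $\bar\pi_\omega/\bar\pi_0=1+\omega gS_n+\omega^2g^2S_n'$, where $S_n$ and $S_n'$ are uniformly bounded and centred given $T$ under $\bar P_0$. As $T(u)\to0$, we have $\bar R+R_1\to R$ and $\mu_1,\mu_2\to\mu_R$ uniformly. By (H2), uniformly in $|t|\le h$,
$$\mathbb E_{\bar P_0}[S_n^2|T=t]=\big\|R+(\psi^2(t)-1)\mu_Rq_1\big\|^2+o(1).$$
In the smooth case $\psi=0$. In the rough case the set $\{|t|\le h,\ \psi(t)\ne1\}$ has volume $o(h^D)$, hence probability $o(\phi(h))$. By (4), in both cases
$$n\,\mathbb E_{\bar P_0}[g^2S_n^2]\to J:=\kappa^2V\|R^\sharp\|^2\in(0,(1+\eta)\kappa^2].$$

Since $\|g\|_\infty\to0$, Lindeberg's theorem and a Taylor expansion of the logarithm give, under $\bar P_0^{\otimes n}$,
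$$\log\frac{d\bar P_\omega^{\otimes n}}{d\bar P_0^{\otimes n}}=\omega\Xi_n-\frac{\omega^2J}2+o_P(1),\qquad\Xi_n=\sum g(T_i)S_n(X_i,Y_i)\xrightarrow{d}\mathcal N(0,J).$$
By tightness, $(\widehat\omega_n,\Xi_n)$ converges in law along a further subsequence to some $(\widehat\omega,\Xi)$. By Le Cam's third lemma [17, Theorem 6.6], its limit under $\bar P_\omega^{\otimes n}$ is this law multiplied by the density $\exp(\omega\Xi-\omega^2J/2)$. In that limit $\Xi/J$ has law $\mathcal N(\omega,1/J)$, and the conditional law of $\widehat\omega$ given $\Xi$ does not depend on $\omega$. This is (ii). ∎

**Proof of Proposition 1.** The variable $T$ is nondegenerate normal, so (H1) holds with $\tau=1$. The law $Q_t$ is the translate of $Q_0$ by $t$ times a fixed vector. Also $m(t)=t$, and $F(z|t)=\mathbb P(S(W)\varepsilon_0\le z-t)$ has bounded first and second derivatives. Together with the form of the error density, these facts give (H2) and (H3).

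By symmetry $F_0=1/2$. On $\{T=0\}$ we have $\sigma=S(W)$ and $c=-S(W)\,\mathbb E|\varepsilon_0|/2$. Substitution in (2) gives the formula.

Take $S(w)=\exp(aw)$ truncated to $[1/M,M]$. As $M\to\infty$,
$$\frac{(\mathbb E\,S(W)^{-1})^2}{\mathbb E\,S(W)^{-2}}\to\exp(-a^2),$$
which is arbitrarily small for large $a$. The infimum of $V_*/V_0$ over $S$ is thus $1-(\mathbb E|\varepsilon_0|)^2$. This equals $1-2/\pi$ when $\rho=0$. It tends to $0$ as $\rho\to1$, because $\rho\le\mathbb E|\varepsilon_0|\le1$. ∎
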